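# Unfolding the Eigenvalues of Gaussian, Rectangular Wishart and Circular Ensembles Into Independent Uniform Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a random change of coordinate, chosen independently of the matrix, can cancel eigenvalue repulsion exactly. We treat the Gaussian and circular $\beta$-ensembles, and the Laguerre and Jacobi $\beta$-ensembles with exponents greater than $\beta/2-1$. This includes $m\times n$ Wishart matrices with $m>n$. For each ensemble and each dimension we construct a random homeomorphism $F$ from Gaussian multiplicative chaos. For $\beta\le2$, the points $F(\lambda_j)$ are distributed as independent uniform points put in order. For $\beta\ge2$, their gaps are Dirichlet with parameter $\beta/2$. For every $\beta>0$ we also obtain a stationary random measure, independent of the $\mathrm{Sine}_\beta$ process, in which the gaps seen from a typical point are i.i.d. Gamma variables.

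## 1 Introduction

This paper asks whether the dependence among eigenvalue gaps can be removed by changing the way they are measured. Gaps are usually measured after *unfolding*, that is, after applying a deterministic increasing function $F$ that flattens the mean density. With two or more eigenvalues no such function produces independent points, because the joint density does not factor. We let $F$ be random but require it to be independent of the matrix. Can $F(\lambda_1),\dots,F(\lambda_n)$ then have exactly the law of an ordered i.i.d. sample? If so, can $F$ be written down? For the ensembles below, both answers are yes.

The question comes from the work of Shi and Jiang [1]. Building on Ben Arous and Bourgade [2], they proved Poisson limits for the smallest gaps of the Ginibre, Wishart and unitarily invariant ensembles, and compared the Ginibre gaps with those of an i.i.d. sample. They pointed out that gaps are regarded as anti-correlated although the smallest ones behave independently, and explained this by the large distances between small gaps. Poisson limits have since been proved for other ensembles [3, 4, 5], and the covariances of ordinary gaps have been studied in [6, 7]. The independence in [1–5] is asymptotic and concerns only the extreme gaps. Our statement concerns all gaps at once and holds for every $n$.

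We have not found this question in the literature, but several results are close to it. A large class of point processes becomes Poisson under a time change computed from the process itself [8]. The spectral weights of the tridiagonal and CMV models are Dirichlet and independent of the eigenvalues [9, 10], but the spectral measure is supported on those eigenvalues. Chhaibi and Najnudel [11] identified Gaussian multiplicative chaos with a spectral measure built from the circular $\beta$-ensembles, for $\beta\ge2$. In all these results the measure depends on the points. On the side of chaos, Remy [12] found the law of the total mass on the circle, and Remy and Zhu [13] computed moments involving up to three arcs. Our result gives the joint law of the normalized masses of any number of arcs, when their endpoints form an independent $\beta$-ensemble.

The proof borrows two ideas. The first is the differential equation of Belavin, Polyakov and Zamolodchikov [14], which was established for chaos in [15] and used in [12, 13]. The second is to pair this equation with an adjoint equation for a second, independent system. This is the mechanism of the "ground ring" of two-dimensional string theory [16, 17, 18]. It is also related to the quantum zipper and the mating of trees [19, 20], where an independent random curve has simple laws when measured in chaos length. Here the second system is the eigenvalue ensemble, and the adjoint equation is the kind of identity used by Aomoto [21]. We prove both equations directly.

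Subsection 1.1 introduces the chaos, and Subsections 1.2 and 1.3 state the results. Section 2 outlines the argument, Sections 3 and 4 contain the proofs, and Section 5 concludes.

### 1.1 Gaussian Multiplicative Chaos

Fix $\beta>0$ and put
$$
q=\max(1,\beta/2),\qquad g=\min(\beta/2,\,2/\beta),\qquad \chi=1/q .
$$
These numbers satisfy
$$
gq^2=\beta/2,\qquad q(1+g)=1+\beta/2,\qquad (gq-1)(1-\chi)=0. \tag{1.1}
$$

Let $X$ be the centered Gaussian field on $\mathbb T=\mathbb R/2\pi\mathbb Z$ with covariance $-2g\log|e^{i\theta}-e^{i\theta'}|$. Let $X_\varepsilon$ be its convolution with a smooth even bump of width $\varepsilon$, and set
$$
\mu_\varepsilon(d\theta)=a_\varepsilon\exp\big(X_\varepsilon(\theta)-\tfrac12\mathbb EX_\varepsilon(\theta)^2\big)\,d\theta .
$$
Here $a_\varepsilon=1$ if $g<1$. In the critical case $g=1$, which is $\beta=2$, we take $a_\varepsilon=\sqrt{\log(1/\varepsilon)}$. We use the following standard facts; see [22, 23] for $g<1$ and [24–27] for $g=1$.

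* **(G1)** The measures $\mu_\varepsilon$ converge weakly, in probability, to a random measure $\mu$. Its law is rotation invariant. Almost surely it has full support and no atoms.
* **(G2)** For every arc $J$ and every real $r<1$, including negative $r$, we have $\mathbb E\mu(J)^r<\infty$.
* **(G3)** For $0<r<1$ and every arc $J$, we have $\mathbb E\mu(J)^r\le C_r|J|^{(1+g)r-gr^2}$.

We also regard $\mu$ as a measure on $\mathbb R$, through $y=-\cot(\theta/2)$ with $0<\theta<2\pi$.

### 1.2 The Gaussian, Wishart and Jacobi Ensembles

Let $n\ge1$, and let $\lambda_1<\dots<\lambda_n$ be points of an interval $I$ with joint density
$$
\rho(x)\propto\prod_{i<j}(x_j-x_i)^\beta\prod_{j}w(x_j). \tag{1.2}
$$
We consider the following weights, each with an associated polynomial $\sigma$.

| Ensemble | $I$ | $w(y)$ | $\sigma(y)$ |
|---|---|---|---|
| Gaussian | $\mathbb R$ | $e^{-cy^2}$ | $1$ |
| Laguerre (Wishart) | $(0,\infty)$ | $y^ae^{-cy}$ | $y$ |
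| Jacobi | $(0,1)$ | $y^a(1-y)^b$ | $y(1-y)$ |

We assume $c>0$ and $a,b>\beta/2-1$. An $m\times n$ Wishart matrix has $a=\frac\beta2(m-n+1)-1$, so for it the assumption is $m>n$.

Put $s=q(n+1)$ and
$$
\Omega(y)=\Big(w(y)\,\sigma(y)^{-\beta}\,(1+y^2)^{1+\beta(n+2)/2}\Big)^{1/q},\qquad y\in I .
$$
Let $\widehat\mu$ have the law of $\mu$ reweighted by a density proportional to $\big(\int_I\Omega\,d\mu\big)^{-s}$. The *random unfolding* is
$$
F(x)=\int_{I\cap(-\infty,x]}\Omega\,d\widehat\mu\ \Big/\int_I\Omega\,d\widehat\mu . \tag{1.3}
$$

**Theorem 1.1.** *Take one of the three ensembles above, with $\beta>0$ and $a,b>\beta/2-1$. Then $F$ is almost surely an increasing homeomorphism from $I$ onto $(0,1)$. If $F$ is independent of the eigenvalues, the vector*
$$
\big(F(\lambda_1),\ F(\lambda_2)-F(\lambda_1),\ \dots,\ 1-F(\lambda_n)\big)
$$
*has the Dirichlet distribution with all $n+1$ parameters equal to $q=\max(1,\beta/2)$.*

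Equivalently, the unfolded gaps are i.i.d. $\mathrm{Gamma}(q)$ variables divided by their sum.

**Corollary 1.1.** *Under the assumptions of Theorem 1.1 there is a random strictly increasing function, independent of the eigenvalues, that maps $\lambda_1,\dots,\lambda_n$ to the order statistics of $n$ independent uniform points of $(0,1)$. For $\beta\le2$ one can take the homeomorphism $F$. For $\beta>2$ one can take $F$ followed by an increasing function with jumps.*

For example, the complex Wishart ensemble of [1] has $w(y)=y^{m-n}e^{-my}$. The chaos is critical, and $\Omega(y)=y^{m-n-2}e^{-my}(1+y^2)^{n+3}$. For $m>n\ge2$ and $x\ge0$, the classical formula for uniform spacings gives
$$
\mathbb P\Big(\min_{1\le j<n}\big(F(\lambda_{j+1})-F(\lambda_j)\big)>x\Big)=\big(1-(n-1)x\big)_+^{\,n}.
$$
The smallest unfolded gap therefore has order $n^{-2}$, in place of the bulk order $n^{-4/3}$ found in [1]. The same formula holds for the GUE.

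### 1.3 The Circular Ensemble and the Sine Process

The circular $\beta$-ensemble consists of $N$ angles with density proportional to $\prod_{i<j}|e^{i\theta_i}-e^{i\theta_j}|^\beta$. Here no weight $\Omega$ is needed.

**Theorem 1.2.** *Let $\beta>0$ and $N\ge2$. Let $\widehat\mu$ have the law of $\mu$ reweighted by $\mu(\mathbb T)^{-qN}$. Let $J_1,\dots,J_N$ be the arcs between the points of an independent circular $\beta$-ensemble, listed counterclockwise from a uniformly chosen point of the ensemble. Then*
$$
\big(\widehat\mu(J_1),\dots,\widehat\mu(J_N)\big)\big/\widehat\mu(\mathbb T)\ \sim\ \mathrm{Dirichlet}(q,\dots,q).
$$

**Remark 1.1.** For $\beta\ge2$ this measure can be described without chaos. By [11], the Verblunsky coefficients $\alpha_0,\alpha_1,\dots$ of $\mu/\mu(\mathbb T)$ are independent and rotation invariant, with $|\alpha_j|^2\sim\mathrm{Beta}(1,\beta(j+1)/2)$. Moreover $\mu(\mathbb T)$ is a convergent product $\prod_jc_j(1-|\alpha_j|^2)^{-1}$ with deterministic $c_j$. The reweighting therefore replaces $j$ by $j+N$ in the Beta law. In other words, it discards the first $N$ coefficients. We do not use this remark in the proofs.

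Scaled to unit intensity, the circular ensemble converges to $\mathrm{Sine}_\beta$, a simple stationary point process on $\mathbb R$ with infinitely many points in each direction [28, 29, 30].

**Corollary 1.2.** *For every $\beta>0$ there is a stationary random measure $\Lambda$ on $\mathbb R$ with the following property. Let $\dots<x_{-1}<x_0=0<x_1<\dots$ be the Palm version of $\mathrm{Sine}_\beta$, independent of $\Lambda$. Then the masses $\Lambda((x_j,x_{j+1}])$, $j\in\mathbb Z$, are i.i.d. $\mathrm{Gamma}(q)$.*

In particular, an independent random measure gives i.i.d. exponential masses to the gaps of the sine-kernel process. This process is the bulk limit of the Wishart and unitarily invariant ensembles of [1].

## 2 Outline of the Proof

Let $m_0,\dots,m_n$ be the masses that $\Omega\,d\mu$ gives to the gaps, and let $\eta_j=\log(m_j/m_{j-1})$. Let $\nu$ be the distribution of $\eta\in\mathbb R^n$, weighted by $\prod_jm_j^{-q}$. Theorem 1.1 is equivalent to the statement that $\nu$ is a multiple of Lebesgue measure.

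To study $\nu$ we multiply the chaos by $(u-y)^\chi$, with $u$ in the upper half plane. The expectation of a homogeneous function of the resulting complex masses satisfies a linear differential equation in $u$ and the eigenvalues (Lemmas 3.1 and 3.2). The density $\rho$ times the characteristic polynomial satisfies the adjoint equation (Lemma 3.3). Together they give a conservation law.

We then move $u$ vertically from infinity down to the $k$-th eigenvalue. At infinity the extra factor disappears. At the eigenvalue it is positive on one side and has the constant phase $e^{i\pi\chi}$ on the other. It follows that the convolution of $\nu$ with a Gaussian has the imaginary period $2\pi i\chi$ in its $k$-th variable (Lemma 3.4). Finally, an integrability condition forces such a periodic entire function to be constant (Lemma 3.5).

## 3 Proofs for the Gaussian, Wishart and Jacobi Cases

In this section we also allow a fourth weight, which will give the circular ensemble:
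$$
I=\mathbb R,\qquad w(y)=(1+y^2)^{-1-\beta n/2},\qquad\sigma(y)=1+y^2 . \tag{3.1}
$$
For this weight $\Omega=1$.

Write $N=n+1$, so that $s=qN$. Let $\mathbb H$ be the open upper half plane and $\mathcal C=\{x\in I^n:x_1<\dots<x_n\}$. The endpoints of $I$, finite or infinite, are denoted by $x_0$ and $x_{n+1}$. Put
$$
\tilde\mu(dy)=(1+y^2)^{1+g+gs}\mu(dy),\qquad \omega=(w\sigma^{-\beta})^{\chi},\qquad A=\sigma w'/w+(1-\beta)\sigma' .
$$
By (1.1), $\omega\,d\tilde\mu=\Omega\,d\mu$. In all four cases $A$ is a real polynomial of degree at most one, and $\sigma$ vanishes at the finite endpoints of $I$. Let $A_1$ be the coefficient of $y$ in $A$, and $\sigma_2$ the coefficient of $y^2$ in $\sigma$.

We need two integrability statements. Summing (G3) over dyadic arcs, with $r$ small, shows that $\int|\theta-\theta_0|^{p}\mu(d\theta)$ has a finite moment of some positive order whenever $p>-1-g$. At a finite endpoint the exponent of $\Omega$ is $(a-\beta)/q$ or $(b-\beta)/q$, which exceeds $-1-g$ by (1.1). Near infinity $\Omega$ is bounded, and $|y|^\chi$ corresponds to $p=-\chi\ge-1$. Hence there is $\alpha\in(0,1)$ such that
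$$
Y:=\int_I(1+|y|)^\chi\,\Omega\,d\mu\quad\text{satisfies}\quad\mathbb EY^{2\alpha}<\infty . \tag{3.2}
$$
Together with (G1) and (G2), this shows that $\widehat\mu$ is well defined and that $F$ is a homeomorphism.

Secondly,
$$
\int_{\mathcal C}\rho(x)\Pi(x)\,dx<\infty,\qquad\Pi(x):=\prod_{j=1}^n(1+|x_j|). \tag{3.3}
$$
This is clear for the first three weights. For (3.1), in angular coordinates, $\rho\,\Pi\,dx\le C\prod_j\sin(\theta_j/2)^{\beta-1}d\theta$.

Fix $z\in\mathbb C^n$. For $M=(M_0,\dots,M_n)\in\mathbb H^{N}$, with $0<\operatorname{Im}\log M_j<\pi$, define
$$
\varphi(M)=\exp\Big(-q\sum_{j=0}^n\log M_j-\sum_{j=1}^n(\log M_j-\log M_{j-1}-z_j)^2\Big).
$$
This function is holomorphic and homogeneous of degree $-s$. We write $\varphi_j,\varphi_{jl}$ for its partial derivatives and $\|M\|=\sum_j|M_j|$. The Gaussian factor dominates every power of the ratios $|M_j/M_l|$, so
$$
|\varphi|\le C\|M\|^{-s},\qquad|\varphi_j|\le C\|M\|^{-s-1},\qquad|\varphi_{jl}|\le C\|M\|^{-s-2}. \tag{3.4}
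$$
Constants may depend on $z$ and on the ensemble.

**Lemma 3.1** (Integration by parts). *Let $f_0,\dots,f_n\in C_c^\infty(\mathbb R;\mathbb C)$, none identically zero, satisfy $|f_j|\le C\operatorname{Im}f_j$ and $|f_j'|\le C|f_j|^{1/2}$. Put $M_j=\tilde\mu(f_j)$. For every smooth $v:\mathbb R\to\mathbb C$,*
$$
\sum_j\mathbb E\big[\varphi_j(M)\,\tilde\mu((vf_j)')\big]
=g\sum_{j,l}\mathbb E\Big[\varphi_{jl}(M)\iint\frac{v(y)-v(y')}{y-y'}f_j(y)f_l(y')\,\tilde\mu(dy)\tilde\mu(dy')\Big].
$$

*Proof.* The identity is linear in $v$ and involves only its values near the supports of the $f_j$. So we may assume that $v$ is real and compactly supported. Regard
$$
\tilde f_j=(1+y^2)^{1+g+gs}f_j,\qquad\tilde v=2v/(1+y^2)
$$
as smooth functions of $\theta$. Then $M_j=\mu(\tilde f_j)$.

Let $h_0=1$, and let $h_1,\dots,h_{2N}$ be the real and imaginary parts of the $\tilde f_j$. Let $\Psi$ be a smooth function of the numbers $\mu_\varepsilon(h_p)$. Assume that it is bounded on their range together with its first two derivatives, and that it vanishes when $\mu_\varepsilon(1)$ is large. Let $C_\varepsilon(\theta-\theta')$ be the covariance of $X_\varepsilon$.

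Ordinary integration by parts gives $\mu_\varepsilon((\tilde vh_p)')=-\mu_\varepsilon(\tilde vh_pX_\varepsilon')$. Now apply Gaussian integration by parts to $X'_\varepsilon(\theta)$, use $C_\varepsilon'(0)=0$, and symmetrize. The result is
$$
\sum_p\mathbb E\big[\Psi_p\,\mu_\varepsilon((\tilde vh_p)')\big]
=\sum_{p,p'}\mathbb E\Big[\Psi_{pp'}\iint K_\varepsilon(\theta,\theta')\,h_p(\theta)h_{p'}(\theta')\,d\mu_\varepsilon\,d\mu_\varepsilon\Big], \tag{3.5}
$$
where $K_\varepsilon=-\frac12(\tilde v(\theta)-\tilde v(\theta'))C_\varepsilon'(\theta-\theta')$.

Since $|C'_\varepsilon(\theta)|\le C/|\theta|$ for $|\theta|\le\pi$, the kernels $K_\varepsilon$ are uniformly bounded. Away from the diagonal they converge uniformly to
$$
K=\tfrac g2\big(\tilde v(\theta)-\tilde v(\theta')\big)\cot\tfrac{\theta-\theta'}2 .
$$
The measure $\mu\otimes\mu$ does not charge the diagonal. By (G1) and bounded convergence, (3.5) holds with $\mu,K$ in place of $\mu_\varepsilon,K_\varepsilon$.

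Put $T=\mu(1)$ and $S=\sum_j\operatorname{Im}M_j$. The quantities $S$, $\|M\|$ and $\sum_j\mu(|\tilde f_j|)$ are comparable, and $S\le CT$. Take
$$
\Psi=\varphi(M)\,\psi(T/R)\,\psi\big(1/(RS)\big),
$$
where $\psi\in C_c^\infty(\mathbb R)$ equals one near zero. By Cauchy–Schwarz, $|\mu((\tilde vh_p)')|\le C(ST)^{1/2}$ for $p\ge1$. With (3.4), every random variable in the limiting form of (3.5) is then bounded by $CS^{-s}(T/S)^{1/2}$, uniformly in $R$. This bound is integrable by (G2) and Hölder's inequality. Letting $R\to\infty$, and using that $\varphi$ is holomorphic, we get
$$
\sum_j\mathbb E\big[\varphi_j\,\mu(\partial_\theta(\tilde v\tilde f_j))\big]
=\sum_{j,l}\mathbb E\Big[\varphi_{jl}\iint K\,\tilde f_j(\theta)\tilde f_l(\theta')\,d\mu\,d\mu\Big]. \tag{3.6}
$$

It remains to change coordinates. We have $d\theta/dy=2/(1+y^2)$ and
$$
|e^{i\theta}-e^{i\theta'}|=\frac{2|y-y'|}{\sqrt{(1+y^2)(1+y'^2)}}. \tag{3.7}
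$$
With $\ell(y)=yv(y)/(1+y^2)$, this gives
$$
K=g\Big(\frac{v(y)-v(y')}{y-y'}-\ell(y)-\ell(y')\Big),\qquad
\mu(\partial_\theta(\tilde v\tilde f_j))=\tilde\mu\big((vf_j)'+2g(s+1)\ell f_j\big).
$$
By Euler's relation $\sum_l\varphi_{jl}M_l=-(s+1)\varphi_j$, the terms containing $\ell$ on the two sides of (3.6) are equal. $\square$

For $(u,x)\in\mathbb H\times\mathcal C$, using the principal power, define
$$
M_j(u,x)=\int_{x_j}^{x_{j+1}}(u-y)^\chi\,\Omega(y)\,\mu(dy),\qquad W(u,x)=\mathbb E\,\varphi(M(u,x)).
$$
Define also the operator
$$
\mathcal L=\frac\beta2\sigma(u)\partial_u^2-A(u)\partial_u-\kappa+\sum_{j=1}^n\frac{\sigma(x_j)}{u-x_j}\partial_{x_j},
\qquad\kappa=N\Big(A_1+\frac\beta2(N+1)\sigma_2\Big).
$$

**Lemma 3.2** (The differential equation). *On each relatively compact open subset of $\mathbb H\times\mathcal C$ there are $C^1$ functions $W^\delta$, holomorphic in $u$, such that $W^\delta\to W$ and $\mathcal LW^\delta\to0$ pointwise and boundedly as $\delta\to0$.*

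*Proof.* Choose a smooth nondecreasing $H$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. We can arrange that $H'\le C_\gamma H^{1-\gamma}$ for all $\gamma\in(0,1)$, by taking $H(t)=e^{-1/(t-1)}$ just to the right of $1$. Put
$$
\zeta_j(y)=H\Big(\frac{y-x_j}\delta\Big)H\Big(\frac{x_{j+1}-y}\delta\Big),\qquad0\le j\le n.
$$
A factor belonging to an endpoint $\pm\infty$ is replaced by $H(3\mp\delta y)$. Let
$$
f=\omega(y)(u-y)^\chi,\qquad f_j=\zeta_jf,\qquad M_j^\delta=\tilde\mu(f_j),\qquad W^\delta=\mathbb E\varphi(M^\delta).
$$
For small $\delta$ the $f_j$ satisfy the assumptions of Lemma 3.1.

On each gap, bounded or not, the values of $f$ lie in a sector of opening less than $\pi$. Thus, locally uniformly in $(u,x)$ and uniformly in small $\delta$,
$$
\tilde\mu(|f_j|)\le C|M_j^\delta|,\qquad\|M^\delta\|\ge C^{-1}\mu(J), \tag{3.8}
$$
where $J$ is a fixed compact interval inside one of the gaps. By (3.2), (3.4) and (G2), $W^\delta\to W$ pointwise and boundedly. For fixed $\delta$, the estimates in the proof of Lemma 3.1 justify differentiation under the expectation, so $W^\delta$ has the stated regularity.

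Apply Lemma 3.1 with $v(y)=\sigma(y)r(y)$, where $r(y)=1/(u-y)$. Expanding $\sigma$ about $u$ gives
$$
\frac{v(y)-v(y')}{y-y'}=\sigma(u)r(y)r(y')-\sigma_2 . \tag{3.9}
$$
Since $\sigma\omega'/\omega=\chi(A-\sigma')$, we also have
$$
\frac{(vf)'}f=(1-\chi)v'+\chi A(y)r=(1-\chi)\big(\sigma(u)r^2-\sigma_2\big)+\chi\big(A(u)r-A_1\big).
$$
Define
$$
e_j=v\,\partial_y\zeta_j+\sum_{l=1}^nv(x_l)\partial_{x_l}\zeta_j,\qquad
\mathcal E=\sum_j\mathbb E\big[\varphi_j\,\tilde\mu(fe_j)\big],
$$
$$
Q_1=\sum_j\mathbb E\big[\varphi_j\,\tilde\mu(r^2f_j)\big],\qquad
Q_2=\sum_{j,l}\mathbb E\big[\varphi_{jl}\,\tilde\mu(rf_j)\tilde\mu(rf_l)\big].
$$
By Euler's relations, the identity of Lemma 3.1 becomes
$$
\begin{aligned}
&(1-\chi)\sigma(u)Q_1+A(u)\partial_uW^\delta+s\big((1-\chi)\sigma_2+\chi A_1\big)W^\delta-\sum_lv(x_l)\partial_{x_l}W^\delta+\mathcal E\\
&\qquad=g\sigma(u)Q_2-gs(s+1)\sigma_2W^\delta .
\end{aligned}
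$$
On the other hand, $\partial_u^2W^\delta=\chi(\chi-1)Q_1+\chi^2Q_2$. The relations (1.1) give
$$
\frac\beta2\partial_u^2W^\delta=gQ_2-(1-\chi)Q_1,\qquad s\big((1-\chi+g+gs)\sigma_2+\chi A_1\big)=\kappa .
$$
Therefore $\mathcal LW^\delta=\mathcal E$.

The function $v$ is Lipschitz and vanishes at the finite endpoints of $I$. It follows that $|e_j|\le C\zeta_j^{1-\alpha}\mathbf 1_{\{\zeta_j<1\}}$, with $C$ independent of $\delta$. Hölder's inequality, (3.4) and (3.8) now yield
$$
|\mathcal E|\le C\sum_j\mathbb E\Big[\mu(J)^{-s-\alpha}\Big(\int_{x_j}^{x_{j+1}}\mathbf 1_{\{\zeta_j<1\}}|f|\,d\tilde\mu\Big)^{\alpha}\Big].
$$
The inner integral is at most $CY$ and tends to zero almost surely. The lemma follows from (3.2), (G2) and dominated convergence. $\square$

By Cauchy's formula, $W$ is holomorphic in $u$, and the $u$-derivatives of $W^\delta$ also converge pointwise and locally boundedly.

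Let $P(u)=\prod_{j=1}^n(u-x_j)$ and $\Phi(u,x)=\rho(x)P(u)$.

**Lemma 3.3** (The adjoint equation). *We have*
$$
\frac\beta2\partial_u^2\big(\sigma(u)\Phi\big)+\partial_u\big(A(u)\Phi\big)-\kappa\Phi=\sum_{j=1}^n\partial_{x_j}\Big(\frac{\sigma(x_j)}{u-x_j}\Phi\Big).
$$

*Proof.* Both sides are polynomials in $u$ of degree at most $n-1$. On the left, the coefficient of $u^n$ vanishes by the choice of $\kappa$. On the right, note that $P(u)/(u-x_j)$ does not depend on $x_j$. At $u=x_j$ both sides equal
$$
\rho(x)P'(x_j)\Big(\sigma'(x_j)+\frac{\sigma w'}{w}(x_j)+\beta\sigma(x_j)\sum_{l\ne j}\frac1{x_j-x_l}\Big).
$$
They agree at $n$ points, so they coincide. $\square$

For $x\in\mathcal C$, $0\le j\le n$ and $1\le k\le n$, put
$$
m_j=\int_{x_j}^{x_{j+1}}\Omega\,d\mu,\qquad m_j^{(k)}=\int_{x_j}^{x_{j+1}}|y-x_k|^\chi\,\Omega\,d\mu .
$$
We define nonzero positive measures on $\mathbb R^n$ as follows.

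* The measure $\nu$ is the image of $\rho(x)\prod_jm_j^{-q}\,dx\,d\mathbb P$ under $\eta_j=\log(m_j/m_{j-1})$.
* The measure $\nu_k$ is the image of $\sigma(x_k)|P'(x_k)|\rho(x)\prod_j(m_j^{(k)})^{-q}\,dx\,d\mathbb P$ under $\eta_j=\log(m^{(k)}_j/m^{(k)}_{j-1})$.

Set
$$
G(z)=\int e^{-\sum_j(\eta_j-z_j)^2}\,\nu(d\eta),\qquad G_k(z)=\int e^{-\sum_j(\eta_j-z_j)^2}\,\nu_k(d\eta).
$$
Let $\mathbf e_k$ be the $k$-th coordinate vector.

**Lemma 3.4** (Periodicity). *The function $G$ is entire, and $G(z+2\pi i\chi\mathbf e_k)=G(z)$ for $1\le k\le n$.*

*Proof.* **Part 1: a conservation law.** Define
$$
V_0=\frac\beta2\Big(\sigma(u)\Phi\,\partial_uW-W\partial_u(\sigma(u)\Phi)\Big)-A(u)\Phi W,\qquad
V_j=\frac{\sigma(x_j)}{u-x_j}\Phi W\quad(1\le j\le n).
$$
With $W^\delta$ in place of $W$, Lemma 3.3 gives $\partial_uV_0+\sum_{j\ge1}\partial_{x_j}V_j=\Phi\,\mathcal LW^\delta$. Fix $k$ and put $U_j(t,x)=V_j(x_k+it,x)$ for $t>0$. Apply the chain rule, and then let $\delta\to0$ using Lemma 3.2. We obtain
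$$
\partial_t(U_k-U_0)=i\sum_{j=1}^n\partial_{x_j}U_j \tag{3.10}
$$
in the sense of distributions on $(0,\infty)\times\mathcal C$.

**Part 2: bounds.** From now on $u=x_k+it$. Every gap lies on one side of $x_k$, so the argument of $(u-y)^\chi$ varies by at most $\pi/2$ on it. Hence
$$
\int_{x_j}^{x_{j+1}}|u-y|^\chi\,\Omega\,d\mu\le\sqrt2\,|M_j|,\qquad t|\partial_uM_j|\le\sqrt2\,|M_j| .
$$
Fix disjoint compact intervals $J',J''\subset I$ of positive length. One of them is at distance at least $C^{-1}(1+|u|)$ from $u$. Therefore
$$
\|M\|\ge C^{-1}(1+|u|)^\chi\min\big(\mu(J'),\mu(J'')\big). \tag{3.11}
$$
By (3.4) and (G2),
$$
|W|+t|\partial_uW|\le C(1+|u|)^{-N}. \tag{3.12}
$$
Since $|u-x_k|=t$ and $|u-x_j|\le(1+|u|)(1+|x_j|)$, it follows that
$$
|U_0|+|U_k|\le C\rho(x)\Pi(x)\qquad\text{for all }t>0,\ x\in\mathcal C. \tag{3.13}
$$
The same estimates apply to the masses $m_j^{(k)}$, and $\sum_jm_j\ge C^{-1}\mu(J')$. Thus the integrals defining $G_k$ and $G$ converge absolutely, locally uniformly in $z$. Both functions are entire.

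**Part 3: integration over $\mathcal C$.** We claim that
$$
B(t)=\int_{\mathcal C}(U_k-U_0)(t,x)\,dx
$$
is almost everywhere constant. Test (3.10) against $\psi(t)\zeta(x)$, where $\psi\in C_c^\infty(0,\infty)$ and
$$
\zeta(x)=\prod_{j=0}^nH\big((x_{j+1}-x_j)/\delta\big).
$$
For infinite endpoints, the first and last factors are replaced by $H(3+\delta x_1)$ and $H(3-\delta x_n)$ respectively.

We have $U_j=v(x_j)\Phi W$ with $v(y)=\sigma(y)/(u-y)$. For $t$ in the support of $\psi$, (3.9) and (3.12) give
$$
|v'(y)|\le C(1+|x_k|)^2,\qquad|\Phi W|\le C\rho\,\Pi\,(1+|x_k|)^{-2}.
$$
Also $|v(y)|\le C(1+|y|)(1+|x_k|)$, and $v$ vanishes at finite endpoints. Differentiating a factor $H((x_{j+1}-x_j)/\delta)$ produces the quotient $(v(x_{j+1})-v(x_j))/\delta$ on a set where $x_{j+1}-x_j\le2\delta$. Differentiating a factor at infinity produces $\delta v(x_j)$ on a set where $|x_j|\le2/\delta$. Consequently
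$$
\Big|\sum_{j\ge1}U_j\,\partial_{x_j}\zeta\Big|\le C\rho\,\Pi
$$
uniformly in $\delta\le1$. The left side tends to zero pointwise. By (3.3), (3.13) and dominated convergence, $\int\psi'B\,dt=0$, which proves the claim.

**Part 4: the two limits.** Let $t\to\infty$ with $x$ fixed. By (3.2), almost surely
$$
\log M_j-\chi\log u\to\log m_j,\qquad u\,\partial_uM_j/M_j\to\chi .
$$
Put $W_\infty=\mathbb E\varphi(m_0,\dots,m_n)$, with real logarithms. Using (3.11) for domination, we get $u^NW\to W_\infty$ and $u^{N+1}\partial_uW\to-NW_\infty$. Hence $U_k\to0$ and $-U_0\to c_*\rho W_\infty$, where
$$
c_*=A_1+\tfrac\beta2(2n+3)\sigma_2\in\mathbb R .
$$
By (3.13), $B(t)\to c_*G(z)$.

Now let $t\to0$. Almost surely,
$$
\log M_j\to\log m_j^{(k)}+i\pi\chi\mathbf 1_{\{j\ge k\}},\qquad t\,\partial_uM_j\to0 .
$$
Using (3.11) again, $W$ has a limit $W_0$ and $t\,\partial_uW\to0$. Thus
$$
U_k-U_0\to(1+\beta/2)\,\rho(x)\sigma(x_k)P'(x_k)\,W_0 .
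$$
The sign of $P'(x_k)$ is $(-1)^{n-k}$. Since $q\chi=1$, the factor $\prod_jM_j^{-q}$ in $\varphi$ contributes the phase $(-1)^{n+1-k}$. Among the differences $\log M_j-\log M_{j-1}$, only the $k$-th acquires an imaginary part, namely $\pi\chi$. Equating the two limits of $B$ gives
$$
c_*G(z)=-(1+\beta/2)\,G_k(z-i\pi\chi\mathbf e_k),\qquad z\in\mathbb C^n. \tag{3.14}
$$
Since $G_k(0)>0$, we have $c_*\ne0$. Both $G$ and $G_k$ are real on $\mathbb R^n$, so complex conjugation shows that (3.14) also holds with $+i\pi\chi$ in place of $-i\pi\chi$. Comparing the two identities proves the lemma. $\square$

For $\eta\in\mathbb R^n$, let $D(\eta)=(D_0,\dots,D_n)$ be the point of the open unit simplex with $\log(D_j/D_{j-1})=\eta_j$. In these coordinates
$$
d\eta=\prod_{j=0}^nD_j^{-1}\,dD_1\cdots dD_n. \tag{3.15}
$$
Put $\Theta(\eta)=\prod_{j=0}^nD_j^q$. The function $\log\Theta$ is Lipschitz. When $\eta_j=\log(m_j/m_{j-1})$, we have
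$$
\Theta(\eta)\prod_jm_j^{-q}=\Big(\sum_jm_j\Big)^{-s}=\Big(\int_I\Omega\,d\mu\Big)^{-s}. \tag{3.16}
$$
In particular $\int\Theta\,d\nu<\infty$ by (G2).

**Lemma 3.5** (Identification). *The measure $\nu$ is a multiple of Lebesgue measure.*

*Proof.* By Lemma 3.4, $G$ has a Laurent expansion
$$
G(z)=\sum_{l\in\mathbb Z^n}c_l\,e^{q\,l\cdot z}.
$$
For real $\xi,\xi'$ we have $|G(\xi+i\xi')|\le e^{|\xi'|^2}G(\xi)$. Computing Fourier coefficients in $\xi'$ therefore gives
$$
|c_l|\,e^{q\,l\cdot\xi}\le CG(\xi),\qquad\xi\in\mathbb R^n .
$$
Since $\log\Theta$ is Lipschitz, $\int G(\xi)\Theta(\xi)\,d\xi\le C\int\Theta\,d\nu<\infty$. So $c_l\ne0$ implies
$$
\int e^{q\,l\cdot\xi}\,\Theta(\xi)\,d\xi=\int\prod_{j=0}^nD_j^{\,q(1+l_j-l_{j+1})-1}\,dD_1\cdots dD_n<\infty,
$$
where $l_0=l_{n+1}=0$. This requires $l_j-l_{j+1}>-1$ for every $j$. These differences are integers with sum zero, so they all vanish, and $l=0$.

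Thus $G$ is constant. The function $G$ determines the Fourier transform of the finite measure $e^{-|\eta|^2}\nu(d\eta)$, and hence determines $\nu$. A multiple of Lebesgue measure gives the same constant, which proves the lemma. $\square$

**Proof of Theorem 1.1.** The vector of unfolded gaps is $D(\eta)$. By (3.16), the law of $\eta$ under the reweighted chaos and independent eigenvalues is proportional to $\Theta\,d\nu$. By Lemma 3.5 and (3.15), this is proportional to $\prod_jD_j^{q-1}\,dD_1\cdots dD_n$, which is the stated Dirichlet law. The proof applies equally to the weight (3.1). $\square$

**Proof of Corollary 1.1.** The spacings of $n$ independent uniform points are $\mathrm{Dirichlet}(1,\dots,1)$. This settles the case $\beta\le2$.

Let $\beta>2$, so that $\chi<1$. Take an independent stable subordinator $S$ with $\mathbb Ee^{-tS(y)}=e^{-yt^\chi}$. It is strictly increasing, and $S(1)$ has all negative moments. Let $\widehat S$ have its law reweighted by $S(1)^{-N}$, and use the function $\widehat S(F(\cdot))/\widehat S(1)$. Denote the gaps under $F$ by $D_j$ and the new gaps by $D_j'$.

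A $\mathrm{Dirichlet}(p,\dots,p)$ vector $Z$ with $N$ coordinates satisfies
$$
\mathbb E\Big(\sum_jt_jZ_j\Big)^{-pN}=\prod_jt_j^{-p},\qquad t_j>0.
$$
This identity characterizes its law, because the derivatives at $t=(1,\dots,1)$ give all mixed moments.

Given $D$, let $\Delta_j$ be the increments of $S$ over consecutive intervals of lengths $D_j$. Then $\sum_jt_j\Delta_j$ has the law of $(\sum_jt_j^\chi D_j)^qS(1)$. Hence
$$
\mathbb E\Big(\sum_jt_jD_j'\Big)^{-N}
=\frac{\mathbb E(\sum_jt_j\Delta_j)^{-N}}{\mathbb ES(1)^{-N}}
=\mathbb E\Big(\sum_jt_j^\chi D_j\Big)^{-qN}=\prod_jt_j^{-1}.
$$
So $D'$ is $\mathrm{Dirichlet}(1,\dots,1)$. $\square$

## 4 Proofs for the Circular Case

**Proof of Theorem 1.2.** The measure $\widehat\mu$ is independent of the points and has a rotation invariant law. We may therefore rotate the chosen point to $\theta=0$. The other $n=N-1$ angles then have density proportional to
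$$
\prod_{i<j}|e^{i\theta_i}-e^{i\theta_j}|^\beta\prod_j|1-e^{i\theta_j}|^\beta .
$$
By (3.7) and $|1-e^{i\theta}|=2(1+y^2)^{-1/2}$, their images on the line have the density (1.2) with the weight (3.1). For that weight $\Omega=1$ and $s=qN$. The result is the case (3.1) of Section 3. $\square$

**Proof of Corollary 1.2.** Rescale the circle to length $N$ and extend periodically to $\mathbb R$. Let $\xi_N$ be the resulting point process, and let $\Lambda_N$ be the measure obtained from $qN\widehat\mu/\widehat\mu(\mathbb T)$. They are independent and stationary, with intensities $1$ and $q$. In particular $(\Lambda_N)$ is tight in the vague topology. Along a subsequence, $(\xi_N,\Lambda_N)$ converges in law to an independent pair $(\xi,\Lambda)$, where $\xi$ is $\mathrm{Sine}_\beta$ and $\Lambda$ is stationary.

For continuous $f:[0,\infty)^r\to[0,1]$, put
$$
R_f(\xi,\Lambda)=\sum_{j:\ x_j\in[0,1)}f\big(\Lambda((x_j,x_{j+1}]),\dots,\Lambda((x_{j+r-1},x_{j+r}])\big),
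$$
where the $x_j$ are the ordered points of $\xi$. Theorem 1.2 and stationarity give
$$
\mathbb ER_f(\xi_N,\Lambda_N)=\mathbb Ef(qND_1,\dots,qND_r)\longrightarrow\mathbb Ef(\gamma_1,\dots,\gamma_r).
$$
Here $D$ is the Dirichlet vector of Theorem 1.2, and the $\gamma_j$ are i.i.d. $\mathrm{Gamma}(q)$.

Almost surely $\xi$ is simple and has no point at $0$ or $1$. By independence, it has no point at an atom of $\Lambda$. Thus $R_f$ is almost surely continuous at $(\xi,\Lambda)$, and Fatou's lemma gives
$$
\mathbb ER_f(\xi,\Lambda)\le\mathbb Ef(\gamma_1,\dots,\gamma_r).
$$
The same holds for $1-f$. In these two inequalities the left sides add up to $\mathbb E\xi([0,1))=1$, and so do the right sides. Both are therefore equalities.

Since $\Lambda$ is stationary and independent of $\xi$, the Palm law of the pair is the product of the Palm law of $\xi$ and the law of $\Lambda$. By Campbell's formula, the first $r$ gap masses under this law are i.i.d. $\mathrm{Gamma}(q)$. Under the Palm law the sequence of gap masses is stationary, and $r$ is arbitrary. This proves the corollary. $\square$

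## 5 Conclusion

For the Gaussian, circular, Laguerre and Jacobi $\beta$-ensembles, with exponents above $\beta/2-1$ in the last two cases, an independent chaos measure turns the gaps into normalized i.i.d. Gamma variables. The Gamma parameter is $1$ for $\beta\le2$ and $\beta/2$ for $\beta\ge2$. The two regimes meet at the complex Hermitian ensembles, where the chaos is critical.

Three cases from [1] are not covered at finite $n$. Square Wishart matrices lie at the excluded value $a=\beta/2-1$. For a general unitarily invariant ensemble, $\sigma w'/w$ is not of degree at most one, which Lemmas 3.2 and 3.3 require. For the Ginibre ensemble the corresponding question concerns an independent random map of the plane, and our argument does not address it.
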